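# Polynomial Bounds for Affine Scaling with Rounded Weights and for a Lifted Simplex Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study affine scaling when each weight is obtained by rounding its slack on a randomly perturbed binary grid, and each step ends when a rounded value changes. Consider a linear program, possibly degenerate, with $m$ inequalities, $n$ variables, integer data of length $L$, and a bounded, full-dimensional feasible region. From a given interior point, two runs of the method, the first with an auxiliary objective, take $O(mL)$ expected iterations. Each iteration needs one rank one update. Rounding the weights to zero or infinity gives the parametric simplex method on a randomly lifted polyhedron with $O(mL)$ inequalities. Given one nondegenerate vertex of the original region, this method takes $O(m\sqrt n\,L)$ expected pivots. In both cases the usual final purification gives an exact optimum. Arithmetic and random sampling are assumed exact.

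## 1. Introduction

Dikin's affine scaling method [8] moves in the direction $(A^TW^{-2}A)^{-1}c$, where the diagonal matrix $W$ holds the current slacks. Tsuchiya [23] proved convergence on degenerate problems for short steps. Tsuchiya and Muramatsu [24] extended this to steps of up to two thirds of the distance to the boundary, and longer steps can fail [18].

Polynomial bounds face two obstacles. Trajectories that start near the boundary can pass by exponentially many vertices [19], and a discrete step drifts off the trajectory on which it began. Monteiro, Adler and Resende [20] controlled the drift with primal-dual weights and very short steps, obtaining $O(mL^2)$ iterations. Jansen, Roos and Terlaky [12] obtained $O(mL)$ with a different primal-dual direction. Both methods recompute all weights at every iteration.

Birge and Rosa [5] gave a convergence proof for Dikin's full step under primal nondegeneracy. They remarked, without analysis, that the weights need only stay within a bounded ratio of the slacks, and that rank one updating in the style of Karmarkar [14] could be used. We show that this freedom can remove the drift entirely. If each weight is a step function of its own slack, the affine scaling trajectory is a polygon, and an algorithm can follow it exactly. When the jumps are placed with a little randomness, the polygon through the center has few corners. This gives convergence without nondegeneracy and an expected total of $O(mL)$ rank one updates (Theorem 1). After an initial run to the center, no corrective step is ever taken.

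The proof in [5] rests on a formula of Dikin, presented by Vanderbei and Lagarias [26]. It expresses the affine scaling price vector as an average of basic price vectors, weighted by squared determinants. Our second result realizes this average as the distribution of a simplex basis. We round every weight to zero or infinity on a randomly shifted grid. The trajectory becomes a simplex path on a lifted polyhedron, and its basis has, conditionally on the current point, exactly the distribution in Dikin's formula. It follows that the parametric rule of Gass and Saaty [10] needs $O(m\sqrt n\,L)$ expected pivots, given a nondegenerate starting vertex (Theorem 2).

The closest earlier result that we know is the randomized polynomial simplex algorithm of Kelner and Spielman [16]. It reduces linear programming to a boundedness question, perturbs the right-hand sides, and rescales and restarts when a run is too long. Here one polyhedron is written down in advance, row by row, and two consecutive parametric runs on it suffice. Unlike average-case and smoothed bounds [6, 21], our bound holds for each fixed input. Kaibel and Kukharenko [13] construct lifted polytopes of small diameter, but without a pivot rule that finds short paths.

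Several ingredients are classical. Affine scaling trajectories are straight lines in the coordinates given by the barrier gradient [1, 4], and the same holds for other barriers [2]. Following a piecewise linear system from cell to cell goes back to Katzenelson [15]; see [9, 17] for its use in optimization. The second moment calculation in Lemma 7 is familiar from volume sampling [3]. Our contribution is the random rounding and the two counts.

Both bounds are weakly polynomial and hold in expectation. Theorem 1 uses its own step rule rather than Dikin's. Its $O(m^2nL)$ operations are within the classical $O(m^3L)$ bound [11, 25], but asymptotically faster algorithms exist [7]. Theorem 2 concerns edges of the lifted polyhedron, so it gives no pivot rule or diameter bound for the original one.

## 2. General Problems and Rounded Weights

The problem to be solved is

$$\max\; c^Tx\quad\text{subject to}\quad Ax\le b, \tag{1}$$

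where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. Let $P$ be the feasible region, $s(x)=b-Ax$ the slack vector, and $x^*$ an optimal solution. Our standing assumptions are:

(A1) $P$ has an interior point, $c\ne0$, and no row of $A$ is zero;

(A2) $P$ is bounded, so that $A$ has rank $n$.

If only the optimal set is bounded, as in [5], adding a lower bound on the objective gives (A2). We write $e$ for a vector of ones, and

$$\bar s_i=\max_{x\in P}s_i(x),\qquad \Omega(d)=\max_{x\in P}d^Tx-\min_{x\in P}d^Tx .$$

For positive weights $w$, put $W=\operatorname{diag}(w)$ and $H=A^TW^{-2}A$.

Whenever $L$ appears, the data are integers, the starting point is rational, and $L$ is their total binary length. Distinct objective values of vertices then differ by at least some $\delta_L=2^{-O(L)}$. From any feasible point, at most $n$ ratio tests lead to a vertex with no smaller objective value. This purification gives an optimal vertex once $c^T(x^*-x)<\delta_L$. We count exact arithmetic operations and allow exact sampling of real random numbers.

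Both algorithms follow the solution of

$$s=b-Ax,\qquad A^Ty=g,\qquad (s_i,y_i)\in\Gamma_i\quad(i=1,\dots,m) \tag{2}$$

as $g$ moves along a line. If every $\Gamma_i$ were the hyperbola $s_iy_i=1$ and $g=\lambda c$, this would be the central path. We replace the hyperbola first by a polygon and then by a staircase.

For the first algorithm, let $x^0$ be an interior point and $s^0=s(x^0)$. For $k\in\mathbb Z$ define

$$p_{ik}=\tfrac23\,2^ks_i^0,\qquad q_{ik}=\tfrac43\,2^{-k}/s_i^0,\qquad V_{ik}=\big(p_{ik}(1+\xi_{ik}),\;q_{ik}(1+\zeta_{ik})\big).$$

For $k\ne0$, the numbers $\xi_{ik},\zeta_{ik}$ are independent, with the symmetric triangular density on $[-\frac1{20},\frac1{20}]$. They can be drawn when first needed. Set $\xi_{i0}=-2\xi_{i1}$ and $\zeta_{i0}=-\zeta_{i1}/2$, so that the midpoint of $V_{i0}$ and $V_{i1}$ is $(s_i^0,1/s_i^0)$.

Let $\Gamma_i$ be the polygon with successive *corners* $V_{ik}$. It is the graph of a strictly decreasing function on $(0,\infty)$. Each edge lies over an interval of slack values. On that interval we use the *rounded weight* $w_i$ defined by

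$$\text{slope of the edge}=-1/w_i^2 .$$

In the *local coordinates* $(s_i/p_{ik},\,y_i/q_{ik})$,

$$V_{ik}\in[0.9,1.1]^2,\quad V_{i,k+1}\in[1.8,2.2]\times[0.45,0.55],\quad V_{i,k-1}\in[0.45,0.55]\times[1.8,2.2]. \tag{3}$$

Since $p_{ik}q_{ik}=8/9$, the edge from $V_{ik}$ to $V_{i,k+1}$ has $1.1\le w_i/p_{ik}\le2.05$. Hence, everywhere on $\Gamma_i$,

$$\tfrac13\le s_iy_i\le3,\qquad \tfrac13\le w_i/s_i\le3. \tag{4}$$

The point $x^0$ solves (2) for $g^0=\sum_i a_i/s_i^0$. This vector is not random.

**Rounded Affine Scaling Algorithm**

Start at $x^0$. In Phase I, put $h=-g^0$ and repeat the steps below until the step sizes sum to one, shortening the last step if necessary. Omit this phase if $g^0=0$. In Phase II, put $h=c$ and continue.

**Step 1. Search direction.** With the current rounded weights, compute $v=(A^TW^{-2}A)^{-1}h$.

**Step 2. Step size.** Find the largest $\sigma$ for which every slack of $x+\sigma v$ lies in its current interval.

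**Step 3. Update.** Replace $x$ by $x+\sigma v$. For the slack that has reached an end of its interval, pass to the adjacent interval and its weight. Make the corresponding rank one update of $H^{-1}$.

For the second algorithm, take $\theta\in[0,1)^m$ and define, for $s>0$,

$$\varphi_i(s)=\min_{k\in\mathbb Z}\big(k+2^{-k-\theta_i}s\big).$$

Up to an additive constant, this concave function interpolates $\log_2s$ at the *grid points* $2^{k+\theta_i}$. Now let $\Gamma_i$ be the graph of its superdifferential. This staircase consists of the positive pairs with $1\le s_iy_i\le2$ for which $s_i$ or $1/y_i$ is a grid point. Its vertical edges correspond to weight zero, and its horizontal edges to weight infinity.

For a positive integer $R$, the *lifted polyhedron* is

$$Q=\big\{(x,z)\in\mathbb R^{n+m}:\ Ax\le b,\ \ z_i\le k+2^{-k-\theta_i}s_i(x)\ \text{ for all } i \text{ and } |k|\le R\big\}.$$

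It projects onto $P$.

Here $x^0$ denotes a given nondegenerate vertex of $P$, with active set $B_0$. All other vertices may be degenerate. The usual big-$M$ reformulation with bounded variables supplies such a vertex, at the price of a polynomial increase in $L$. Put $d^0=\sum_{i\in B_0}a_i$. The parameters $R$ and $\Lambda$ will be fixed in Section 4.

**Lifted Simplex Algorithm**

**Step 1. Lift.** Draw $\theta$ uniformly from $[0,1)^m$. Redraw until, for every $j\notin B_0$, the distance from $\log_2s_j(x^0)$ to $\theta_j+\mathbb Z$ exceeds $1/(4m)$.

**Step 2. Initial vertex.** For $j\notin B_0$, put $y_j=\varphi_j'(s_j(x^0))$. Solve $A^Ty=\Lambda d^0$ for the remaining components of $y$. For $i\in B_0$, let $s_i$ be the grid point with $1\le s_iy_i<2$. These slacks determine $x$. Put $z_i=\varphi_i(s_i(x))$ for all $i$.

**Step 3. Pivots.** Apply the parametric simplex method on $Q$ to $e^Tz+\lambda(d^0)^Tx$ as $\lambda$ decreases from $\Lambda$ to $0$. Then apply it to $e^Tz+\lambda c^Tx$ as $\lambda$ increases from $0$ to $\Lambda$.

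## 3. Proof of Convergence and of the Iteration Bound

In this section the $\Gamma_i$ are the random polygons. The letter $C$ denotes absolute constants.

**Theorem 1.** Assume (A1) and (A2). Let $x^0$ be an interior point and $K=\max_{x\in P}\sum_i s_i(x)/s_i^0$. With probability one, each iteration of the rounded affine scaling algorithm changes at most one weight, and the iterates converge to an optimal solution of (1). For every $\varepsilon>0$, the expected number of iterations needed to obtain $c^T(x^*-x)\le\varepsilon$ is at most

$$Cm\Big[\ln(1+K)+\ln\Big(1+\frac{3m\,\Omega(c)}{\varepsilon}\Big)\Big].$$

For integer data, a gap below $\delta_L$ is reached in $O(mL)$ expected iterations of $O(mn)$ operations each.

We need four lemmas. The first is deterministic and will also serve in Section 4.

**Lemma 1.** Let $s=b-Ax>0$, $A^Ty=g$, and $\frac13\le s_iy_i\le3$ for all $i$.

(a) For every $\bar x\in P$, we have $g^T(\bar x-x)\le3m$.

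(b) For every $i$, we have $s_i\ge\bar s_i/(9m+3\Omega(g))$.

(c) If $g=\lambda d$ with $d\neq0$ and $\lambda\ge0$, and if $0<w\le3s$, then

$$d^TH^{-1}d\le324\,m\,\beta(\lambda)^2,\qquad\text{where }\ \beta(\lambda)=\frac1{\lambda+1/\Omega(d)} .$$

**Proof:** For $\bar x\in P$,

$$0\le y^Ts(\bar x)=y^Ts+g^T(x-\bar x).$$

This gives (a). It also gives $y_i\bar s_i\le3m+\Omega(g)$, and (b) follows from $s_i\ge1/(3y_i)$.

The matrix $W^{-1}AH^{-1}A^TW^{-1}$ is an orthogonal projection, so

$$\lambda^2d^TH^{-1}d\le\|Wy\|^2\le81m.$$

If $v^THv\le1$, then $x\pm v/3\in P$, and so $d^Tv\le\frac32\Omega(d)$. Thus $d^TH^{-1}d\le\frac94\Omega(d)^2$. To get (c), use the first estimate when $\lambda\ge1/\Omega(d)$ and the second otherwise. ■

**Lemma 2.** System (2) has exactly one solution for each $g$. Let $g(\lambda)$ be a fixed nonconstant affine function, and fix $\lambda_0$. With probability one, no pair $(s_i,y_i)$ is at a corner when $\lambda=\lambda_0$, and no two pairs are at corners for the same $\lambda$.

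Moreover, with probability one, the algorithm follows the solution for $g=\lambda g^0$, $1\ge\lambda\ge0$, and then for $g=\lambda c$, $0\le\lambda<\infty$. Its step sizes are the positive distances between successive corner values of $\lambda$, except at the ends of the phases. It covers each bounded range of $\lambda$ in finitely many steps.

**Proof:** Let $\Phi_i$ be a primitive of the function whose graph is $\Gamma_i$. It is strictly concave, and by (4) it tends to $-\infty$ at zero. System (2) is the optimality condition for maximizing $g^Tx+\sum_i\Phi_i(s_i(x))$. This proves existence and uniqueness.

A *cell* is a choice of one edge from each $\Gamma_i$. Fix a cell and condition on the $m$ lines that contain its edges. With these lines in place of the $\Gamma_i$, system (2) becomes

$$Hx=g(\lambda)+\text{constant}. \tag{5}$$

Its slacks are affine functions of $\lambda$ determined by the lines. Under the conditioning, endpoints belonging to different indices are independent. Each endpoint has an atomless distribution along its line, including those of the edge from $V_{i0}$ to $V_{i1}$.

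Almost surely, therefore, none of these affine functions takes an endpoint value at $\lambda_0$. Each then reaches each of its endpoints at most once. By independence, two different indices almost surely do so at different values of $\lambda$. There are countably many cells, so the assertions about corners follow.

By (5), a step $\sigma H^{-1}h$ within a cell preserves (2) and adds $\sigma h$ to $g$. Suppose that slack $i$ ends the step. The new matrix $H^+$ differs from $H$ by a multiple of $a_ia_i^T$, so

$$a_i^T(H^+)^{-1}h=\frac{\det H}{\det H^+}\;a_i^TH^{-1}h .$$

The slack keeps its direction of motion and enters its new interval. The other slacks are strictly inside their intervals, so the next step is positive.

On a bounded range of $\lambda$, Lemma 1(b) and (A2) allow only finitely many cells. By (5), the values of $\lambda$ belonging to one cell form an interval. Each cell is therefore used at most once in each phase. ■

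It remains to count visits to corners. A bound on the length of the path is not enough, because a slack might oscillate many times across one corner. We will compare the chance of hitting a corner with the chance of lying on an adjacent edge.

Fix $i$ and $k$, and use the local coordinates of (3). The density $f$ of $V_{ik}$ vanishes outside the square $\Sigma=[0.9,1.1]^2$. It is Lipschitz on $\mathbb R^2$ with an absolute constant $\kappa$. Let $V'=V_{i,k+1}$ if $k\ge1$, and $V'=V_{i,k-1}$ if $k\le0$. Then $V'$ is independent of $V_{ik}$. Let $E_{ik}$ be the open edge between these two corners. For fixed $i$, the edges $E_{ik}$ are disjoint.

**Lemma 3.** Let $I$ be a fixed interval of a line whose direction has nonnegative components. With arc length $d\ell$ in local coordinates,

$$\int_I f^2\,d\ell\le C\,\Pr(E_{ik}\text{ meets }I).$$

**Proof:** Condition on $V'$, and use polar coordinates centered there. Let $X\in I\cap\Sigma$. By (3), the components of $X-V'$ have opposite signs and absolute values at least $0.35$. Also $0.7\le\|X-V'\|\le1.5$. As $X$ moves along $I\cap\Sigma$ at unit speed, its polar angle therefore changes monotonically at a rate of at least $0.35/1.5^2$.

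If $V_{ik}$ lies beyond $X$ on the ray from $V'$ through $X$, then $X\in E_{ik}$. At distance $t$ beyond $X$, the density is at least $f(X)-\kappa t$. Hence the integral of $f\,r\,dr$ over this part of the ray is at least $0.7f(X)^2/(2\kappa)$. Integration over the angle proves the lemma. ■

**Lemma 4.** Fix $d\ne0$ and $\Lambda>0$. Let $N$ be the number of $\lambda\in[0,\Lambda]$ at which the solution of (2) with $g=\lambda d$ has a pair at a corner. Then

$$\mathbb E N\le Cm\ln(1+\Lambda\Omega(d)).$$

**Proof:** Fix $i$, and condition on all $\Gamma_j$ with $j\ne i$. Write $\mathbb E_i$ for expectation over $\Gamma_i$, and $N_i$ for the number of corner visits of pair $i$.

Let $\mathcal L(\lambda)$ be the set of pairs $(s_i,y_i)\in\mathbb R^2$ that occur in solutions of (2) when the condition $(s_i,y_i)\in\Gamma_i$ is deleted. This set does not depend on $\Gamma_i$. The difference of two such solutions satisfies $\Delta s^T\Delta y=-\Delta x^TA^T\Delta y=0$. Since the other polygons are strictly decreasing,

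$$\Delta s_i\Delta y_i=-\sum_{j\ne i}\Delta s_j\Delta y_j\ge0, \tag{6}$$

with equality only if all the other pairs agree.

Regard the edges of the other polygons as half open, so that they partition those polygons. For each choice $J$ of one edge for every $j\ne i$, let $\mathcal L_J(\lambda)$ be the corresponding part of $\mathcal L(\lambda)$. By the equality case of (6), these parts are disjoint.

Extend the edges in $J$ to lines, and add the equation $s_i+y_i=t$. The resulting linear system has the form (5), so it has a unique solution, which is affine in $(t,\lambda)$. Hence $\mathcal L_J(\lambda)$ is an interval, possibly empty, of a line that translates at constant velocity as $\lambda$ varies. The calculation in (6) shows that the direction of this line has nonnegative components.

For each $k$, use the local coordinates of $V_{ik}$. Denote its density by $f_k$ and its square by $\Sigma_k$. Let $\nu_{kJ}$ be the speed of the moving line in its normal direction. If $\nu_{kJ}=0$, the line almost surely never contains $V_{ik}$. Otherwise it contains $V_{ik}$ for at most one $\lambda$, and it sweeps out the area element $\nu_{kJ}\,d\ell\,d\lambda$. Therefore

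$$\mathbb E_iN_i\le\int_0^\Lambda\sum_{k,J}\int_{\mathcal L_J(\lambda)}\nu_{kJ}\,f_k\,d\ell\,d\lambda. \tag{7}$$

With $\beta=\beta(\lambda)$ from Lemma 1, we bound the integrand by

$$\nu_{kJ}f_k\le\beta\,\mathbf 1_{\Sigma_k}+\beta^{-1}\nu_{kJ}^2f_k^2. \tag{8}$$

Consider the first term. In the $(s_i,y_i)$ plane, $\Sigma_{k+1}$ lies strictly to the right of and strictly below $\Sigma_k$. By (6), $\mathcal L(\lambda)$ meets at most one of these sets. Within that square, the sum of the two local coordinates is injective on $\mathcal L(\lambda)$. Along each $\mathcal L_J(\lambda)$, this sum changes at least as fast as arc length. Its range has length $0.4$, so

$$\sum_{k,J}\int_{\mathcal L_J(\lambda)}\mathbf 1_{\Sigma_k}\,d\ell\le0.4. \tag{9}$$

For the second term, fix $\lambda$ and suppose that $E_{ik}$ meets $\mathcal L_J(\lambda)$. By uniqueness, the meeting point is pair $i$ of the actual solution, and the other pairs lie on the edges $J$. These events are thus disjoint for different $(k,J)$.

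By Lemma 2, the solution almost surely stays in the same cell for nearby parameter values. Pair $i$ then stays on the moving line, so its speed in local coordinates is at least $\nu_{kJ}$. Let a dot denote differentiation in $\lambda$. Since $\dot y_i=-\dot s_i/w_i^2$, (3) and (4) show that this speed is at most $C|\dot s_i|/w_i$. Lemma 3 now gives, almost surely in the other polygons,

$$\sum_{k,J}\nu_{kJ}^2\int_{\mathcal L_J(\lambda)}f_k^2\,d\ell\le C\,\mathbb E_i\big[(\dot s_i/w_i)^2\big]. \tag{10}$$

Insert (8), (9) and (10) in (7), remove the conditioning, and sum over $i$. Since $\dot x=H^{-1}d$, Lemma 1(c) gives

$$\sum_i(\dot s_i/w_i)^2=d^TH^{-1}d\le324\,m\beta^2.$$

Consequently

$$\mathbb EN\le Cm\int_0^\Lambda\beta(\lambda)\,d\lambda=Cm\ln(1+\Lambda\Omega(d)).\qquad■$$

**Proof of Theorem 1.** By Lemma 2, each iteration changes at most one weight, and $\lambda\to\infty$ in Phase II. In that phase, Lemma 1(a) gives

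$$c^T(x^*-x)\le3m/\lambda. \tag{11}$$

Birge and Rosa [5, inequality (9)] prove the following without using nondegeneracy; see also Tseng and Luo [22]. If $A$ has rank $n$ and $c\ne0$, there is $\alpha<\infty$ such that $v=(A^TW^{-2}A)^{-1}c$ satisfies $\|v\|\le\alpha\,c^Tv$ for every positive diagonal $W$. The steps of Phase II therefore have total length at most $\alpha\Omega(c)$. The iterates converge, and their limit is optimal by (11).

Apply Lemma 4 to Phase I with $d=g^0$ and $\Lambda=1$, noting that $\Omega(g^0)\le K$. Apply it to Phase II with $d=c$ and $\Lambda=3m/\varepsilon$. Each phase needs at most one more iteration than it has corner visits. Since $K\ge m$, this proves the stated bound.

For integer data, $K$, $\Omega(c)$ and $1/\delta_L$ are at most $2^{O(L)}$. After the initial inversion of $H$, an iteration needs $O(n^2)$ operations for the update and the direction, and $O(mn)$ for the step size. □

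## 4. Proof of the Pivot Bound

In this section the $\Gamma_i$ are the staircases.

**Theorem 2.** Assume (A1) and (A2), let the data be integers, and let a nondegenerate vertex of $P$ be given. There are $R=O(L)$ and $\Lambda=2^{O(L)}$, depending only on $L$, with the following properties. With probability one, the lifted simplex algorithm makes only nondegenerate pivots and ends at a vertex $(x,z)$ of $Q$ with $c^T(x^*-x)<\delta_L$. The expected number of pivots is $O(m\sqrt n\,L)$, and each takes $O(mn)$ operations.

In the lemmas below, $\theta$ is uniform on $[0,1)^m$, without the redrawing in Step 1. We fix $d\ne0$ and $\Lambda>0$, and consider the objective $e^Tz+\lambda d^Tx$ for $0\le\lambda\le\Lambda$. We suppose that $R$ is large enough that

$$2^{1-R}<\frac{\bar s_i}{9m+3\Lambda\Omega(d)}\quad\text{and}\quad\bar s_i<2^R\qquad\text{for all }i. \tag{12}$$

A *basis* is a set $B$ of $n$ indices for which $A_B$ is nonsingular. Its complement is denoted by $\bar B$.

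**Lemma 5.** With probability one, every optimal vertex of $Q$ in this parameter range is nondegenerate. It is described by a basis $B$ and a vector $t\in\theta+\mathbb Z^m$ for which the equations

$$s_i=2^{t_i}\ (i\in B),\qquad y_j=2^{-t_j}\ (j\in\bar B),\qquad s=b-Ax,\qquad A^Ty=\lambda d \tag{13}$$

have a positive solution with all products $s_jy_j$ in $[1,2]$. The optimum is unique at $\lambda=0$ and at $\lambda=\Lambda$. The parametric method leaves each vertex at most once, and does so at a value of $\lambda$ where $s_iy_i\in\{1,2\}$ for some $i\in B$.

**Proof:** The maximizers of $\lambda d^Tx+\sum_i\varphi_i(s_i(x))$ form a nonempty compact set. They are characterized by (2) with $g=\lambda d$. By Lemma 1(b) and (12), omitting the lines with $|k|>R$ does not change the function near this set. By concavity, it does not change the set of maximizers. The optimal points of $Q$ are therefore the solutions of (2), with $z_i=\varphi_i(s_i)$.

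Suppose that the slacks of a dependent set of rows are all grid points. A dependence $\sum_i\gamma_ia_i=0$ among these rows gives $\sum_i\gamma_i2^{k_i+\theta_i}=\gamma^Tb$ for some integers $k_i$. This has probability zero.

At an optimal point, index $i$ contributes two active inequalities of $Q$ if $s_i$ is a grid point, and one otherwise. At a vertex, the indices of the first kind therefore form a basis $B$, and exactly $m+n$ inequalities are active. This gives nondegeneracy and (13). For $j\in\bar B$, the multiplier of the active inequality is $1$. For $i\in B$, the two multipliers are $s_iy_i-1$ and $2-s_iy_i$. If either is zero, then $1/y_i$ is a grid point.

Suppose that this happens simultaneously for distinct $i,i'\in B$. Choose $v\ne0$ orthogonal to $d$ and to the other $n-2$ rows of $A_B$. Then

$$\sum_{j\in\bar B\cup\{i,i'\}}2^{-k_j-\theta_j}\,a_j^Tv=0$$

for some integers $k_j$, where $a_i^Tv$ and $a_{i'}^Tv$ are not both zero. This again has probability zero. Similarly, at a prescribed $\lambda$, system (13) determines $y_i$ from $t_{\bar B}$, so $1/y_i$ is almost surely not a grid point.

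Thus no multiplier vanishes at $\lambda=0$ or $\Lambda$, and at most one vanishes at any other value. At a change of optimal vertex, the optimal face is a bounded edge, which is crossed in one nondegenerate pivot. Each vertex is optimal on an interval of parameters, so it is left at most once. ■

We now change variables from the grid positions $t$ to the logarithms of the products $s_jy_j$. For $u\in\mathbb R^m$, let $x(u,\lambda)$ maximize

$$\lambda d^Tx+\sum_j2^{u_j}\ln s_j(x),$$

and put $y_j=2^{u_j}/s_j$. This is the unique positive solution of

$$s=b-Ax,\qquad A^Ty=\lambda d,\qquad s_jy_j=2^{u_j}\quad(j=1,\dots,m),$$

and it depends smoothly on $(u,\lambda)$. Put $w_j=\sqrt{s_j/y_j}$. For each basis $B$ define

$$t^B(u,\lambda)=(\log_2s_B,\,-\log_2y_{\bar B}),\qquad \pi^B=A_B^{-T}d,\qquad \mu_B(u,\lambda)=\frac{\det(W_B^{-1}A_B)^2}{\det H}.$$

By the Cauchy–Binet formula, $\sum_B\mu_B=1$.

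**Lemma 6.** For fixed $\lambda$, the map $u\mapsto t^B(u,\lambda)$ is injective and has absolute Jacobian $\mu_B$. If instead $u_i$ is fixed for some $i\in B$, the map $(\lambda,(u_j)_{j\ne i})\mapsto t^B$ has absolute Jacobian

$$\mu_B\,\frac{|\pi_i^B|}{y_i\ln2}.$$

**Proof:** Where the solution of (13) is positive, define $U_j(t,\lambda)=\log_2(s_jy_j)$. Then

$$U(t^B(u,\lambda),\lambda)=u, \tag{14}$$

which proves injectivity.

Let $T=A_{\bar B}A_B^{-1}$, $S=\operatorname{diag}(s)$ and $Y=\operatorname{diag}(y)$. At fixed $\lambda$, variations in (13) satisfy $\Delta s_{\bar B}=T\Delta s_B$ and $\Delta y_B=-T^T\Delta y_{\bar B}$. Hence

$$\frac{\partial U}{\partial t}=\begin{pmatrix}I&Y_B^{-1}T^TY_{\bar B}\\ S_{\bar B}^{-1}TS_B&-I\end{pmatrix}.$$

Taking a Schur complement gives

$$\Big|\det\frac{\partial U}{\partial t}\Big|=\det\big(I+Y_B^{-1}T^TW_{\bar B}^{-2}TS_B\big)=\frac{\det(W_B^{-2}+T^TW_{\bar B}^{-2}T)}{\det W_B^{-2}}=\frac1{\mu_B}.$$

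Together with (14), this proves the first formula.

Differentiating (14) in $\lambda$ gives

$$\frac{\partial t^B}{\partial\lambda}=-\frac{\partial t^B}{\partial u}\,\frac{\partial U}{\partial\lambda}.$$

Replacing column $i$ of $\partial t^B/\partial u$ by this vector multiplies the determinant by $-\partial U_i/\partial\lambda$. By (13), $\partial U_i/\partial\lambda=\pi_i^B/(y_i\ln2)$. ■

Lemma 6 identifies the distribution of the simplex iterate. For every measurable $E\subset\mathbb R^m$,

$$\mathbb E\,\big|E\cap(\theta+\mathbb Z^m)\big|=\operatorname{vol}(E). \tag{15}$$

At a fixed $\lambda$, the pair $(B,u)$ therefore has density $\mu_B(u,\lambda)$ for $u\in[0,1]^m$. So the numbers $\log_2(s_jy_j)$ are independent and uniform, and given these numbers the basis is $B$ with probability $\mu_B$. These are the coefficients in Dikin's formula $W^{-2}AH^{-1}d=\sum_B\mu_B\pi^B$, where each $\pi^B$ is padded with zeros [26].

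An individual $\pi^B$ may be very large. The next lemma shows that such bases are correspondingly rare. Put

$$\tau_i(u,\lambda)=\sum_{B\ni i}\mu_B=\frac{a_i^TH^{-1}a_i}{w_i^2},\qquad\text{so that}\quad\sum_i\tau_i=n.$$

**Lemma 7.** Let $u\in[0,1]^m$ and $\lambda\ge0$. Then

$$\sum_{B\ni i}\mu_B\frac{|\pi_i^B|}{y_i}\le18\,\beta(\lambda)\sqrt{m\,\tau_i(u,\lambda)}.$$

If $u'\in[0,1]^m$ differs from $u$ only in coordinate $i$, then $\tau_i(u',\lambda)\le9\,\tau_i(u,\lambda)$.

**Proof:** Let $\bar A=W^{-1}A$. By Cramer's rule,

$$\det(\bar A_B)^2\,(w_i\pi_i^B)^2=\det\begin{pmatrix}\bar A_{B\setminus\{i\}}\\ d^T\end{pmatrix}^2 .$$

By Cauchy–Binet, the sum of the right side over all sets of $n-1$ rows is

$$\det(H+dd^T)-\det H=(\det H)\,d^TH^{-1}d.$$

Since $w\le s$, Lemma 1(c) yields

$$\sum_{B\ni i}\mu_B(w_i\pi_i^B)^2\le d^TH^{-1}d\le324\,m\beta(\lambda)^2.$$

The first assertion follows from $1/y_i\le w_i$ and the Cauchy–Schwarz inequality.

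For the second, let a dot denote differentiation in $u_i$. The vectors with components $\sqrt{s_jy_j}\,\dot s_j/s_j$ and $\sqrt{s_jy_j}\,\dot y_j/y_j$ are orthogonal, because $\dot s^T\dot y=0$. Their sum has norm $\sqrt{s_iy_i}\,\ln2$, and so does their difference. All products lie in $[1,2]$, so

$$\Big|\frac{\partial\ln w_j^2}{\partial u_i}\Big|\le\sqrt2\,\ln2\qquad\text{for every }j.$$

Between $u$ and $u'$, each $w_j^2$ thus changes by a factor of at most $2^{\sqrt2}$. The same holds for the quadratic form $H^{-1}$. Hence $\tau_i$ changes by a factor of at most $2^{2\sqrt2}<9$. ■

**Lemma 8.** The expected number of pivots between $\lambda=0$ and $\lambda=\Lambda$, in either direction, is at most

$$160\,m\sqrt n\,\ln(1+\Lambda\Omega(d)).$$

**Proof:** By Lemma 5, distinct pivots leave distinct vertices. When the vertex described by $(B,t)$ is left, we have $t=t^B(u,\lambda)$ for some $\lambda\in[0,\Lambda]$ and $u\in[0,1]^m$, with $u_i\in\{0,1\}$ for some $i\in B$.

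The volume of the image of a smooth map is at most the integral of its absolute Jacobian. By (15) and Lemma 6, the expected number of pivots is therefore at most

$$\frac1{\ln2}\int_0^\Lambda\sum_{i=1}^m\ \sum_{u_i\in\{0,1\}}\ \int_{[0,1]^{m-1}}\sum_{B\ni i}\mu_B\frac{|\pi_i^B|}{y_i}\ \prod_{j\ne i}du_j\ d\lambda .$$

Apply the first part of Lemma 7 to the inner sum. By the second part, the integral of $\sqrt{\tau_i}$ over either face $u_i=0$ or $u_i=1$ is at most three times its integral over the whole cube. Finally, $\sum_i\sqrt{\tau_i}\le\sqrt{mn}$ at every point of the cube. The expression is thus at most

$$\frac{2\cdot3\cdot18}{\ln2}\,m\sqrt n\int_0^\Lambda\beta(\lambda)\,d\lambda\le160\,m\sqrt n\,\ln(1+\Lambda\Omega(d)).\qquad■$$

**Proof of Theorem 2.** The widths $\Omega(c)$ and $\Omega(d^0)$, and the entries of $T=A_{\bar B_0}A_{B_0}^{-1}$, are at most $2^{O(L)}$ in absolute value. The numbers $\bar s_i$, and $s_j(x^0)$ for $j\notin B_0$, lie between $2^{-O(L)}$ and $2^{O(L)}$.

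In Step 2 we have $y_j\le2/s_j(x^0)$ for $j\notin B_0$, and

$$y_{B_0}=\Lambda e-T^Ty_{\bar B_0},\qquad s_{\bar B_0}=s_{\bar B_0}(x^0)+Ts_{B_0}.$$

For a sufficiently large $\Lambda=2^{O(L)}$, it follows that $y_i\ge\Lambda/2$ and $s_i\le4/\Lambda$ for $i\in B_0$, whatever the value of $\theta$. Enlarging $\Lambda$ within the same order, we also obtain $3m/\Lambda<\delta_L$ and

$$|\log_2s_j-\log_2s_j(x^0)|\le\frac1{4m}\qquad(j\notin B_0).$$

Now choose $R=O(L)$ so that (12) holds for both $d^0$ and $c$.

By the test in Step 1, $s_j$ and $s_j(x^0)$ lie in the interior of the same linear piece of $\varphi_j$ for every $j\notin B_0$. The point constructed in Step 2 therefore satisfies (2) with $g=\Lambda d^0$. It is an optimal vertex for the initial objective.

A draw fails the test with probability at most $m\cdot\frac1{2m}=\frac12$. Conditioning on success preserves the almost sure statements of Lemma 5 and at most doubles the expectations in Lemma 8. The two runs join at the unique maximizer of $e^Tz$. Their expected total number of pivots is at most

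$$320\,m\sqrt n\,\big[\ln(1+\Lambda\Omega(d^0))+\ln(1+\Lambda\Omega(c))\big]=O(m\sqrt n\,L).$$

At the last vertex, Lemma 1(a) gives $c^T(x^*-x)\le3m/\Lambda<\delta_L$.

To carry out a pivot, it suffices to maintain $B$, $t$ and $A_B^{-1}$. System (13) gives the next value of $\lambda$ and the index to be released. The $x$-direction of the edge is a column of $A_B^{-1}$, up to sign. The ratio test compares each slack with its neighboring grid points, and $A_B^{-1}$ needs at most one rank one update. This takes $O(mn)$ operations. □
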